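# On the norms in which preconditioned Krylov minimizers of regularized quadratic functions are monotonic

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimizers of a quadratic regularized by a power $p>2$ of an $M$-norm are known to grow in that norm along the Krylov spaces preconditioned by $M$. We ask how far the preconditioner $P$ may differ from $M$. Let the Hessian $H$ be positive definite. Then the norms increase and stay below that of the solution, for every gradient, if $M$ defines an interpolation norm between those of $P$ and $H$, and only if $M$ is within a factor six of such a matrix. If $P$ conditions $H$ better than $M$ does, by a factor $\gamma>1$, the property always fails, and for some gradient the ratio of the norm of an iterate to that of the solution is at least a constant times $\gamma^{1/(p+2)}$. This exponent cannot be raised beyond $1/(p+1)$. For trust-region multipliers the unavoidable overestimate has the sharp order $\gamma$. For generic matrices, with $H$ definite or not, there is a gradient for which the norms strictly decrease at every step.

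**Keywords** regularized quadratic functions · Krylov subspaces · preconditioning · interpolation norms · lower bounds

**Mathematics Subject Classification** 90C20 · 90C26 · 65F08

## 1 Introduction

Let $H$, $M$ and $P$ be real symmetric $n\times n$ matrices with $M,P\succ0$, let $g\ne0$, and fix $p>2$. We consider approximations to a global solution $x_*$ of

$$\underset{x\in\Re^n}{\text{minimize}}\ \ Q(x):=\tfrac12x^THx+g^Tx+\tfrac1p\sigma\|x\|_M^p, \tag{1.1}$$

where $\sigma>0$ and $\|x\|_M^2=x^TMx$. The approximation $x_k$ is a global minimizer of $Q$ over the preconditioned Krylov space

$$\mathscr K_k:=\text{span}\{P^{-1}g,\,TP^{-1}g,\dots,T^{k-1}P^{-1}g\},\qquad T:=P^{-1}H.$$

Here $1\le k\le m$, and the grade $m$ is the largest dimension that these spaces reach. The multipliers are $\mu_k=\sigma\|x_k\|_M^{p-2}$ and $\mu_*=\sigma\|x_*\|_M^{p-2}$. They do not depend on which global minimizers are chosen [2, §1].

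Cartis, Gould and Lange [2, Thm. 1 and §3] showed that, when $P=M$,

$$\|x_1\|_M\le\|x_2\|_M\le\dots\le\|x_m\|_M\le\|x_*\|_M. \tag{1.2}$$

Their result follows those of Steihaug [19] for conjugate gradients and of Lukšan, Matonoha and Vlček [15] for trust-region multipliers. It makes each multiplier a lower bound for the next, and it is used in the convergence analyses [8, 12]. Similar properties hold for MINRES [14].

The requirement $P=M$ is restrictive, since $M$ belongs to the model while $P$ is chosen for speed. It is well known that preconditioned iterates need not grow in norms other than the $P$-norm, and methods that separate the norm from the preconditioner have been designed for trust regions [5] and for Tikhonov regularization [10]. The effect of a change of norm on GMRES is studied in [16]. However, we know of no result that says which pairs $M,P$ retain (1.2), or how badly it must fail for a given preconditioner. These are the questions we address.

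Call the triple $(H,M,P)$ *monotone* if (1.2) holds for all $g$ and $\sigma$, and define its *overshoot* by

$$\Omega:=\sup_{g,\sigma,k}\frac{\|x_k\|_M}{\|x_*\|_M}.$$

Replacing $(g,\sigma)$ by $(cg,c^{2-p}\sigma)$, $c>0$, multiplies every minimizer by $c$. Thus $\sigma$ may equally be held fixed in both definitions.

Our answers involve the cone $\mathscr C$ of nonzero finite sums

$$W=c_0P^{-1}+\sum_{j\ge1}c_j(H+s_jP)^{-1},\qquad c_j\ge0,\quad s_j\ge0,\quad H+s_jP\succ0. \tag{1.3}$$

For $H\succ0$, the norms $\|\cdot\|_{W^{-1}}$ are exact interpolation norms between $\|\cdot\|_P$ and $\|\cdot\|_H$ in the sense of Donoghue [3], and they are what we mean by *interpolation norms*. We measure the distance of $M$ from them by

$$D:=\inf\{d:\ W\preceq M^{-1}\preceq dW\text{ for some }W\in\mathscr C\}.$$

For $H\succ0$, we also let $\kappa_M$ and $\kappa_P$ be the ratios of the largest to the smallest eigenvalue of $M^{-1}H$ and $P^{-1}H$. We call $\gamma:=\kappa_M/\kappa_P$ the *gain* of the preconditioner.

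In Section 2 we prove that $M^{-1}\in\mathscr C$ implies monotonicity for any symmetric $H$, and that for generic triples some gradient reverses the whole Krylov sequence. For $H\succ0$ we prove that monotonicity forces $D\le6$ and $\gamma\le1$, so that the theorem of [2] extends to no preconditioner that lowers the condition number. Still for $H\succ0$, we bound $\Omega$ on both sides in terms of $D$, and from below in terms of $\gamma$. These bounds apply to every individual triple. Section 3 discusses consequences and the gaps that remain.

## 2 The main results

A linear change of variables acts on $H$, $M$ and $P$ by congruence and preserves all of the notions above. We may therefore assume that $P=I$, or that $M=I$, as convenient.

Let $\mathscr S$ be one of the spaces $\mathscr K_k$ or $\Re^n$, with minimizer $x_{\mathscr S}$ and multiplier $\mu_{\mathscr S}$. We use the standard optimality conditions [7, Thm. 2]: the vector $(H+\mu_{\mathscr S}M)x_{\mathscr S}+g$ is orthogonal to $\mathscr S$, and $H+\mu_{\mathscr S}M$ is positive semi-definite on $\mathscr S$. Whenever $H+\mu M$ is positive definite on $\mathscr S$, we put

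$$x_{\mathscr S}(\mu):=\arg\min_{x\in\mathscr S}\ \tfrac12x^T(H+\mu M)x+g^Tx,\qquad F_{\mathscr S}(\mu):=-g^Tx_{\mathscr S}(\mu).$$

The subscripts $k$ and $*$ stand for $\mathscr K_k$ and $\Re^n$.

We need four lemmas. The first collects familiar facts about the secular equation.

**Lemma 1** The norm $\|x_{\mathscr S}(\mu)\|_M$ decreases with $\mu$, and $F_{\mathscr S}'(\mu)=-\|x_{\mathscr S}(\mu)\|_M^2$. The vector $x_{\mathscr S}(\mu)$ is defined for all $\mu>\mu_{\mathscr S}$. Wherever it is defined, $\mu_{\mathscr S}-\mu$ has the same sign as $\sigma\|x_{\mathscr S}(\mu)\|_M^{p-2}-\mu$.

*Proof.* Take an $M$-orthonormal basis of $\mathscr S$ in which the form $x^THx$ is diagonal, with entries $h_i$, and let $g_i$ be the coefficients of $g^Tx$. The coordinates of $x_{\mathscr S}(\mu)$ are $-g_i/(h_i+\mu)$, which gives the first two claims.

The optimality conditions read $(h_i+\mu_{\mathscr S})(x_{\mathscr S})_i=-g_i$ and $h_i+\mu_{\mathscr S}\ge0$. If $\mu>\mu_{\mathscr S}$, it follows that $x_{\mathscr S}(\mu)$ is defined and that $\sigma\|x_{\mathscr S}(\mu)\|_M^{p-2}\le\mu_{\mathscr S}<\mu$. If $x_{\mathscr S}(\mu)$ is defined and $\mu\le\mu_{\mathscr S}$, then $x_{\mathscr S}=x_{\mathscr S}(\mu_{\mathscr S})$. Hence $\sigma\|x_{\mathscr S}(\mu)\|_M^{p-2}\ge\mu_{\mathscr S}\ge\mu$, with equality throughout when $\mu=\mu_{\mathscr S}$. □

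The second lemma eliminates $\sigma$. It also covers the *trust-region problem*, in which $\frac12x^THx+g^Tx$ is minimized subject to $\|x\|_M\le\Delta$. We denote the Lagrange multipliers of that problem over $\mathscr K_k$ and $\Re^n$ by $\mu_k^{\rm TR}$ and $\mu_*^{\rm TR}$.

**Lemma 2** Let $H\succ0$ and $R,\tau\ge1$. Suppose that either

(a) $\Omega\le R$ and $\tau=R^{p-2}$, or

(b) $R=1$ and $\mu_k^{\rm TR}\le\tau\mu_*^{\rm TR}$ for all $g$, $\Delta$ and $k$.

Then

$$\|x_k(\tau\nu)\|_M\le R\,\|x_*(\nu)\|_M\quad\text{for all } g,\ k\text{ and }\nu\ge0. \tag{2.1}$$

*Proof.* By continuity we may take $\nu>0$. In case (a), choose $\sigma=\nu/\|x_*(\nu)\|_M^{p-2}$, so that $\mu_*=\nu$. Then $\mu_k\le\tau\nu$, and $\|x_k(\tau\nu)\|_M\le\|x_k\|_M\le R\|x_*(\nu)\|_M$. In case (b), choose $\Delta=\|x_*(\nu)\|_M$, so that $\mu_*^{\rm TR}=\nu$. Then $\|x_k(\tau\nu)\|_M\le\|x_k(\mu_k^{\rm TR})\|_M\le\Delta$. □

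The next lemma uses (2.1) only at $\nu=0$. Its proof places the gradient flow in the convex hull of the conjugate-gradient iterates; see [11] for a different comparison of these two paths.

**Lemma 3** Let $H\succ0$ and let (2.1) hold with $R,\tau\ge1$. Then $\|e^{-tT}x\|_M\le2R\|x\|_M$ for all $x$ and all $t\ge0$.

*Proof.* Let $x\neq0$ and $g=-Hx$. The vectors $z_0=0$ and $z_k=x_k(0)$ are the preconditioned conjugate-gradient iterates, and $z_m=x$. They satisfy [9]

$$z_{k+1}=z_k+\alpha_kd_k,\qquad d_k=T(x-z_k)+\beta_kd_{k-1},$$

where $\alpha_k,\beta_k>0$ and the last term is absent for $k=0$. Thus, with the same convention,

$$T(x-z_k)=\frac1{\alpha_k}(z_{k+1}-z_k)+\frac{\beta_k}{\alpha_{k-1}}(z_{k-1}-z_k)\qquad(0\le k<m),$$

while $T(x-z_m)=0$.

For all small $\omega>0$, the affine map $z\mapsto z+\omega T(x-z)$ therefore sends each $z_k$ into the convex hull of $z_0,\dots,z_m$. So it maps this hull into itself. Apply it $j$ times to $z_0$ with $\omega=t/j$, and let $j\to\infty$. This shows that $x-e^{-tT}x$ lies in the hull. By (2.1), every point of the hull has $M$-norm at most $R\|x\|_M$, and $1+R\le2R$. □

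The last lemma constructs the gradients that cause overshoot. We add to the first search direction a long vector that has little effect on the exact solution. For $s>0$, define

$$\varepsilon(s):=\min_{x\ne0}\frac{x^T(H+sP)x}{x^TMx}.$$

Note that $\varepsilon(s)$ and $s/\varepsilon(s)$ are both nondecreasing when $H\succ0$.

**Lemma 4** Let $H\succ0$ and let (2.1) hold with $R,\tau\ge1$. For $z\ne0$, put $\rho_j=z^THT^jz$ and $\theta=\rho_2/\rho_1$. Then

$$\rho_1\le1600\,\tau R^3\,\theta\,\varepsilon(\theta)\,\|z\|_M^2.$$

*Proof.* Assume that $M=I$ and $\|z\|=1$. Put $w=Tz/\theta$ and $E=\rho_1/\theta$. Then

$$\theta Pw=Hz,\qquad w^THw=\theta w^TPw=E.$$

For the gradient $-Hz$ we have $x_1(0)=w$ and $x_*(0)=z$, so that $\|w\|\le R$.

Let $N=4R$. Let $\eta$ be the smallest eigenvalue of $\theta P+H/N$, and let $a$ be a corresponding unit eigenvector with $a^Tw\ge0$. Since $\eta\le\varepsilon(\theta)$, it suffices to show that $E<25\tau N^3\eta$. Suppose otherwise, and set

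$$d=w+Na,\qquad g=-\theta Pd,\qquad\nu=N\eta.$$

The eigenvalue equation gives $-g=Hz+(\nu I-H)a$, and hence

$$\|x_*(\nu)\|\le\|(H+\nu I)^{-1}H\|+\|(H+\nu I)^{-1}(\nu I-H)\|\le2.$$

On the other hand, $N\le\|d\|\le5N/4$, and

$$\|Na\|_H^2\le N^3\eta\le\frac E{25},\qquad\|Na\|_{\theta P}^2\le N^2\eta\le\frac E{100},\qquad\tau\nu\|d\|^2\le\frac E{16}.$$

As $\mathscr K_1=\text{span}\{d\}$, the triangle inequality yields

$$\|x_1(\tau\nu)\|=\frac{\|d\|\,\|d\|_{\theta P}^2}{\|d\|_H^2+\tau\nu\|d\|^2}\ge N\,\frac{(9/10)^2}{(6/5)^2+1/16}>\frac N2=2R.$$

This contradicts (2.1). □

We turn to the theorems, beginning with the sufficient condition. A function $\phi$ is *completely monotone* on an open half-line $(a,\infty)$ if $(-1)^j\phi^{(j)}\ge0$ there for all $j\ge0$. By Bernstein's theorem [18, Thm. 1.4], such a function has the form $\phi(\lambda)=\int_{[0,\infty)}e^{-t\lambda}\,d\omega(t)$ for a nonnegative measure $\omega$.

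**Theorem 1** Let $H$ be symmetric, possibly indefinite, and let $M^{-1}=v(T)P^{-1}$. Suppose that, on an open half-line $(a,\infty)$ containing the spectrum of $T$, the function $v$ is positive and both $v$ and $(\lambda v(\lambda))'$ are completely monotone. Then $(H,M,P)$ is monotone. In particular, it is monotone whenever $M^{-1}\in\mathscr C$.

*Proof.* Let $P=I$ and $\psi(\lambda)=\lambda v(\lambda)$. As $H$ commutes with $M$, it is self-adjoint in the $M$-inner product. The Lanczos process in that inner product, started from $-g$, gives an $n\times m$ matrix $V$ with $V^TMV=I$ and $HV=VJ$, where $J$ is symmetric and tridiagonal. The first $k$ columns of $V$ span $\mathscr K_k$. We choose the signs of the columns after the first so that the off-diagonal entries of $J$ are nonpositive. Since $Mv(H)=I$,

$$Q(Vy)=\tfrac12y^TZy-b^Ty+\tfrac1p\sigma\|y\|^p,\qquad Z=\psi(J),\quad b=\|g\|_M\,v(J)e_1.$$

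The matrix $e^{-tJ}$ is entrywise nonnegative for $t\ge0$, so Bernstein's theorem gives $b\ge0$. Applying the same theorem to $\psi'$ and integrating from a fixed $\lambda_0>a$ gives

$$\psi(\lambda)=\psi(\lambda_0)+\int_{[0,\infty)}\frac{e^{-t\lambda_0}-e^{-t\lambda}}{t}\,d\omega(t),$$

where the integrand is $\lambda-\lambda_0$ at $t=0$. Hence the off-diagonal entries of $Z$ are nonpositive.

Write $Z_k$ and $b_k$ for the leading blocks of order $k$. Let $k<m$ and $\mu>\mu_{k+1}$. The matrices $Z_{k+1}+\mu I$ and $Z_k+\mu I$ are positive definite with nonpositive off-diagonal entries, so their inverses are entrywise nonnegative. Thus $y=(Z_{k+1}+\mu I)^{-1}b_{k+1}\ge0$. The vector $\hat y$ of its first $k$ entries then satisfies $(Z_k+\mu I)\hat y\ge b_k$, whence

$$\hat y\ge(Z_k+\mu I)^{-1}b_k\ge0.$$

So $\|x_k(\mu)\|_M\le\|x_{k+1}(\mu)\|_M$, and Lemma 1 gives $\mu>\mu_k$. As $\mu>\mu_{k+1}$ was arbitrary, $\mu_k\le\mu_{k+1}$.

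If $\mu>\mu_*$, then $x_*(\mu)\in\mathscr K_m$ because $M$ is a function of $H$. So $x_m(\mu)=x_*(\mu)$, and $\mu_m\le\mu_*$ follows in the same way.

Finally, (1.3) corresponds to $v=c_0+\sum c_j/(\lambda+s_j)$ and $\psi'=c_0+\sum c_js_j/(\lambda+s_j)^2$. Both are completely monotone for $\lambda>-\min_j s_j$. □

The case $v=1$ is the theorem of [2]. Sign patterns of functions of the Lanczos matrix were used to prove monotone convergence of matrix-function approximations by Druskin [4] and Frommer [6]. The sign pattern of $\psi(J)$ goes back to Micchelli and Willoughby [17].

Our second theorem shows that little more is possible. It refers to the commutation condition

$$HP^{-1}M=MP^{-1}H. \tag{2.2}$$

**Theorem 2**

(i) Let $H$ be symmetric and suppose that (2.2) fails. Then for every $\sigma>0$ there is a $g$ of grade $m\ge2$ for which

$$\|x_1\|_M>\|x_2\|_M>\dots>\|x_m\|_M.$$

We may take $m=n$ in the generic case where $T$ has simple eigenvalues and one vector of its eigenbasis is $M$-orthogonal to none of the others.

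(ii) If $H\succ0$ and $(H,M,P)$ is monotone, then $\gamma\le1$ and $D\le6$.

*Proof.* Let $P=I$.

(i) Choose $\nu>0$ with $H+\nu M\succ0$. This matrix does not commute with $H$, so it has an eigenvector $g$ that is not an eigenvector of $H$. Then $m\ge2$, and $x_k(\nu)=x_*(\nu)$ for every $k$. For $k<m$ and $\mu\ge\nu$, consider

$$\delta_k(\mu):=F_{k+1}(\mu)-F_k(\mu)=\|x_{k+1}(\mu)-x_k(\mu)\|_{H+\mu M}^2.$$

This rational function is nonnegative and vanishes at $\nu$.

It does not vanish identically. Indeed, let $V$ be the Euclidean Lanczos basis of $\mathscr K_{k+1}$. By Cramer's rule, the last coordinate of $x_{k+1}(\mu)$ is zero only if the minor of $V^T(H+\mu M)V$ that omits the first row and last column is zero. This minor is a polynomial in $\mu$. At $\mu=0$ it equals the product of the subdiagonal entries of the irreducible tridiagonal matrix $V^THV$, and so is nonzero.

Consequently there is a $\bar\nu>\nu$ such that

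$$\|x_k(\mu)\|_M^2-\|x_{k+1}(\mu)\|_M^2=\delta_k'(\mu)>0\qquad(\nu<\mu<\bar\nu,\ \ k<m).$$

Take $\sigma$ slightly larger than $\nu/\|x_*(\nu)\|_M^{p-2}$. Lemma 1, applied at $\nu$ and $\bar\nu$, puts every $\mu_k$ in $(\nu,\bar\nu)$. Then

$$\sigma\|x_{k+1}(\mu_k)\|_M^{p-2}<\sigma\|x_k(\mu_k)\|_M^{p-2}=\mu_k,$$

and so $\mu_{k+1}<\mu_k$. Rescaling $g$ gives any prescribed $\sigma$.

In the generic case, write $H=\text{diag}(\lambda_j)$, with $M_{ji}\ne0$ for some $i$ and all $j$. The symmetric family $H+\mu M$ has an eigenvector $q(\mu)$ that is analytic on the real line and satisfies $q(0)=e_i$ [13, Ch. II, §6]. Differentiating the eigenvalue equation gives $q_j'(0)=M_{ji}/(\lambda_i-\lambda_j)\ne0$ for $j\ne i$. Each component of $q$ thus has only isolated zeros. Choosing $\nu$ to avoid them, we obtain $g=q(\nu)$ of grade $n$.

(ii) By (i), we may take $H=\text{diag}(\lambda_i)$ and $M=\text{diag}(f_i)$. The eigenvalues of $M^{-1}H$ are $\psi_i=\lambda_i/f_i$. Let $i\ne j$ with $\lambda_i\le\lambda_j$, let $g=e_i+\sqrt w\,e_j$ with $w>0$, and put $a_l=\lambda_l+\mu f_l$. Then

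$$F_*(\mu)-F_1(\mu)=\frac1{a_i}+\frac w{a_j}-\frac{(1+w)^2}{a_i+wa_j}=\frac{w(a_j-a_i)^2}{a_ia_j(a_i+wa_j)}.$$

By Lemmas 1 and 2, this function is nonincreasing on $[0,\infty)$. If $f_i>f_j$, it would vanish at some $\mu\ge0$ and be positive afterwards. Hence $f_i\le f_j$, and in particular $f_i=f_j$ when $\lambda_i=\lambda_j$. When $\lambda_i<\lambda_j$, we take the logarithmic derivative at $\mu=0$ and let $w\to0$, obtaining

$$\frac{2(f_j-f_i)}{\lambda_j-\lambda_i}\le\frac{2f_i}{\lambda_i}+\frac{f_j}{\lambda_j}.$$

After rearrangement, these two conclusions give

$$\frac{\lambda_i}{\lambda_j}\le\frac{\psi_i}{\psi_j}\le\frac{2\lambda_j}{\lambda_i+\lambda_j}\le\min\Big\{2,\frac{\lambda_j}{\lambda_i}\Big\}\qquad(\lambda_i\le\lambda_j). \tag{2.3}$$

Thus $\kappa_M\le\kappa_P$, that is, $\gamma\le1$.

To bound $D$, we use a concave majorant, as is customary in interpolation theory [1, §5.4]. Let $\phi(\lambda)=\min_j\psi_j(2+\lambda/\lambda_j)$. By (2.3), $\psi_i\le\phi(\lambda_i)\le3\psi_i$ for all $i$. As $\phi$ is positive, increasing, concave and piecewise linear on $[0,\infty)$,

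$$\phi(\lambda)=c_0\lambda+c_1+\sum_{l\ge2}c_l\min\{\lambda,s_l\}$$

for finitely many $c_l\ge0$ and $s_l>0$. Replace each $\min\{\lambda,s_l\}$ by $\lambda s_l/(\lambda+s_l)$. The resulting function $\hat\phi$ lies between $\phi/2$ and $\phi$. Hence $W=\frac13H^{-1}\hat\phi(H)$ belongs to $\mathscr C$ and satisfies $W\preceq M^{-1}\preceq6W$. □

We can now prove our main result, which measures the failure of (1.2) without assuming that the matrices commute. For $H\succ0$, let $L$ be the least number of intervals of the form $(s/2,s]$ that cover the spectrum of $T$. Thus $L\le\min\{n,1+\log_2\kappa_P\}$.

**Theorem 3** Let $H$, $M$ and $P$ be positive definite.

(i) The overshoot and the distance to the interpolation norms satisfy

$$\Omega^2\le D\le1.5\cdot10^5\,L^2\,\Omega^{p+3}.$$

(ii) The overshoot and the gain satisfy

$$\Omega\ge\Big(\frac{\gamma}{12800}\Big)^{1/(p+2)}\qquad\text{and}\qquad\Omega\ge\Big(\frac{\gamma}{3200\,\kappa_P}\Big)^{1/(p+1)}.$$

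If (2.2) holds, then $\Omega\ge(\gamma/3200)^{1/(p+1)}$.

(iii) If $\tau\ge1$ and $\mu_k^{\rm TR}\le\tau\mu_*^{\rm TR}$ for all $g$, $\Delta$ and $k$, then $\tau\ge\gamma/12800$.

*Proof.* *The upper bound on $\Omega$.* Suppose that $W\preceq M^{-1}\preceq dW$ with $W\in\mathscr C$, and put $\tilde M=(\sqrt d\,W)^{-1}$. Then $\tilde M/\sqrt d\preceq M\preceq\sqrt d\,\tilde M$. If bars denote restrictions to $\mathscr S$ in some basis, then for $\mu\ge0$

$$\|x_{\mathscr S}(\mu)\|_M^2=\bar g^T\big(\bar H\bar M^{-1}\bar H+2\mu\bar H+\mu^2\bar M\big)^{-1}\bar g.$$

All three terms in the bracket are positive semi-definite. Replacing $M$ by $\tilde M$ therefore changes this quantity by a factor between $1/\sqrt d$ and $\sqrt d$.

By Theorem 1 and Lemma 2, the triple $(H,\tilde M,P)$ satisfies (2.1) with $R=\tau=1$. Hence $\|x_k(\mu)\|_M^2\le d\|x_*(\mu)\|_M^2$ for the original triple. If $\mu_k\ge\mu_*$, we obtain $\|x_k\|_M^2\le\|x_k(\mu_*)\|_M^2\le d\|x_*\|_M^2$, and otherwise $\|x_k\|_M\le\|x_*\|_M$. So $\Omega^2\le D<\infty$.

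Also $\Omega\ge1$, since $x_m$ and $x_*$ both tend to $-H^{-1}g$ as $\sigma\to0$. In the rest of the proof we assume only (2.1) with $R,\tau\ge1$. By Lemma 2, we may then substitute $(R,\tau)=(\Omega,\Omega^{p-2})$ for (i) and (ii), and $R=1$ for (iii).

*A differential inequality.* Let $q_i$ be $H$-orthonormal eigenvectors of $T$, with eigenvalues $\lambda_i$. For $x=\sum\xi_iq_i\neq0$, define

$$u(t)=\sum_i\xi_i^2\lambda_ie^{-t\lambda_i},\qquad\theta(t)=-\frac{u'(t)}{u(t)},\qquad B=6400\,\tau R^5\|x\|_M^2.$$

The vector $z=e^{-tT/2}x$ has $\rho_1=u(t)$ and $\rho_2=-u'(t)$. Lemmas 3 and 4 thus give, for all $t\ge0$,

$$u\le B\,\theta\,\varepsilon(\theta),\qquad\text{and hence}\qquad\big(u^{-1/2}\big)'=\frac{\theta}{2\sqrt u}\ge\frac12\sqrt{\frac{\theta}{B\,\varepsilon(\theta)}}. \tag{2.4}$$

*The bound on $D$.* We claim that $u(2/s)\le Bs\varepsilon(s)$ for every $s>0$. If not, then $u>Bs\varepsilon(s)$ throughout $[0,2/s]$, since $u$ decreases. The first part of (2.4) forces $\theta>s$ on this interval, and so $\theta/\varepsilon(\theta)\ge s/\varepsilon(s)$. Integrating the second part gives $u(2/s)^{-1/2}\ge(Bs\varepsilon(s))^{-1/2}$, a contradiction.

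Since $re^{-2r}\ge e^{-2}$ for $\frac12\le r\le1$, the claim implies

$$\sum_{\lambda_i\in(s/2,s]}\xi_i^2\le e^2B\,\varepsilon(s). \tag{2.5}$$

Cover the spectrum of $T$ by intervals $(s_l/2,s_l]$, $l=1,\dots,L$, and set

$$W=\sum_{l=1}^L\varepsilon(s_l)(H+s_lP)^{-1}\in\mathscr C.$$

As $\varepsilon(s)M\preceq H+sP$, we have $W\preceq LM^{-1}$. Moreover $WHq_i=\chi_iq_i$, where $\chi_i=\sum_l\varepsilon(s_l)\lambda_i/(\lambda_i+s_l)$. In particular, $\chi_i\ge\varepsilon(s_l)/3$ whenever $\lambda_i\in(s_l/2,s_l]$. By (2.5),

$$x^TW^{-1}x=\sum_i\frac{\xi_i^2}{\chi_i}\le3e^2LB=19200\,e^2L\,\tau R^5\,x^TMx.$$

As $x$ is arbitrary, $W/L\preceq M^{-1}\preceq19200\,e^2L\tau R^5\,W$. Thus $D\le1.5\cdot10^5L^2\tau R^5$, which completes (i).

*The bounds on $\gamma$.* Scaling $P$ or $M$ affects neither (2.1) nor $\gamma$. We scale them so that the smallest eigenvalue of $T$ and the largest eigenvalue of $M^{-1}H$ are both one. Then $P\preceq H$ and $1\le\theta(t)\le\kappa_P$, so that

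$$\varepsilon(\theta)\le\frac{1+\theta}{\kappa_M}\le\frac{2\theta}{\kappa_M}. \tag{2.6}$$

Choose $x$ with $x^THx=x^TMx=1$. Then $\int_0^\infty u\,dt=\sum\xi_i^2=1$ and $u(0)\ge1$. Lemma 4 with $z=x$, together with (2.6), gives

$$\kappa_M\,u(0)\le3200\,\tau R^3\,\theta(0)^2\le3200\,\tau R^3\kappa_P^2. \tag{2.7}$$

In particular, $\gamma\le3200\,\kappa_P\tau R^3$.

If (2.2) holds, the three matrices are simultaneously diagonalizable by congruence, and we may choose $x$ to be an eigenvector of $T$. Then $u(0)=\theta(0)\le\kappa_P$, and the first inequality in (2.7) gives $\gamma\le3200\,\tau R^3$.

In general, (2.4) and (2.6) show that $(u^{-1/2})'\ge c:=\sqrt{\kappa_M/(8B)}$. Therefore

$$1=\int_0^\infty u\,dt\le\int_0^\infty\frac{dt}{(u(0)^{-1/2}+ct)^2}=\frac{\sqrt{u(0)}}c,$$

that is, $\kappa_M\le51200\,\tau R^5u(0)$. Multiplying by (2.7), cancelling $u(0)$ and taking square roots, we find that $\gamma\le12800\,\tau R^4$. These three bounds on $\gamma$ give (ii) and (iii). □

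Finally, an example limits any improvement of the bounds in terms of the gain.

**Theorem 4** For any $\gamma\ge1$ and $\kappa_P\ge1$, the triple

$$M=I,\qquad H=\text{diag}\big(1/(\gamma\kappa_P),\,1\big),\qquad P=\text{diag}(1/\gamma,\,1)$$

has these values of $\gamma$ and $\kappa_P$. It satisfies $\Omega\le1+(\gamma/4)^{1/(p+1)}$, and $\mu_k^{\rm TR}\le\gamma\mu_*^{\rm TR}$ for all $g$, $\Delta$ and $k$.

*Proof.* The values of $\gamma$ and $\kappa_P$ are immediate, and only $k=1$ needs attention. Let $\nu\ge0$, $d=-P^{-1}g$, $\theta_1=1/\kappa_P+\gamma\nu$ and $\theta_2=1+\nu$. Then

$$x_*(\nu)=\Big(\frac{d_1}{\theta_1},\frac{d_2}{\theta_2}\Big)^T,\qquad x_1(\nu)=\frac d{\bar\theta},\qquad\bar\theta=\frac{\theta_1d_1^2/\gamma+\theta_2d_2^2}{d_1^2/\gamma+d_2^2}.$$

If $\theta_1\ge\theta_2$, then $\|x_1(\nu)\|\le(\theta_1/\theta_2)\|x_*(\nu)\|$. If $\theta_1<\theta_2$, then $\bar\theta\ge(\theta_1d_1^2+\theta_2d_2^2)/\|d\|^2$, and the convexity of $\theta^{-2}$ gives $\|x_1(\nu)\|\le\|x_*(\nu)\|$. In both cases,

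$$\|x_1(\nu)\|\le\frac{1+\gamma\nu}{1+\nu}\,\|x_*(\nu)\|. \tag{2.8}$$

For problem (1.1), suppose that $r=\|x_1\|/\|x_*\|>1$, and take $\nu=\mu_*$. Then $\mu_1=r^{p-2}\nu>\nu$, and (2.8) gives $r-1\le\gamma\nu$. The optimality conditions give $x_1^T(H+\mu_1I)x_1=x_1^T(H+\nu I)x_*$, so that

$$\nu(r^p-r)\|x_*\|^2\le\mu_1\|x_1\|^2-\nu x_1^Tx_*=x_1^TH(x_*-x_1)\le\tfrac14x_*^THx_*\le\tfrac14\|x_*\|^2.$$

Since $r^p-r\ge(r-1)^p$, we conclude that $(r-1)^{p+1}\le\gamma/4$.

For the trust-region problem, suppose that $\mu=\mu_1^{\rm TR}$ exceeds $\nu=\mu_*^{\rm TR}$. Then $\|x_1(\mu)\|=\Delta\ge\|x_*(\nu)\|$. With $h=d^THd/\|d\|^2\le1$, inequality (2.8) yields

$$\frac{1+\mu}{1+\nu}\le\frac{h+\mu}{h+\nu}=\frac{\|x_1(\nu)\|}{\|x_1(\mu)\|}\le\frac{1+\gamma\nu}{1+\nu}.$$

Hence $\mu\le\gamma\nu$. □

## 3 Comments and conclusions

For positive-definite $H$, Theorems 1 and 2 identify the matrices $M$ for which (1.2) always holds, up to a factor six. For fractional powers the answer is exact: $(H,H^\alpha,I)$ is monotone for every $H\succ0$ if and only if $0\le\alpha\le1$. Sufficiency follows from Theorem 1 with $v=\lambda^{-\alpha}$, and necessity from (2.3).

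Theorem 3 shows that even approximate monotonicity is incompatible with a large gain. Consider, for instance, a discretization with mesh size $h$ in which $\kappa_M$ is of order $h^{-2}$ and $P$ keeps $\kappa_P$ bounded. For some gradients, the multipliers of cubic regularization then exceed $\mu_*$ by a factor of order at least $h^{-1/2}$. For trust regions the factor is of order at least $h^{-2}$. An algorithm that uses such a preconditioner cannot rely on earlier multipliers as lower bounds.

The overshoot is not an artefact of comparing with a point outside the Krylov spaces. If $H\succ0$ and $T$ has simple eigenvalues, then gradients of grade $n$ are dense, and $x_n=x_*$ for each of them. Since $x_k$ is continuous in $g$ wherever $\dim\mathscr K_k=k$, the supremum $\Omega$ is approached by ratios $\|x_k\|_M/\|x_n\|_M$.

The lower bounds also apply beyond the spaces $\mathscr K_k$, because Lemma 3 uses (2.1) only at $\nu=0$ and Lemma 4 uses it only for $k=1$. They hold for any method whose first iterate minimizes $Q$ along $P^{-1}g$ and whose iterates tend to those of preconditioned conjugate gradients as $\sigma\to0$.

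Some questions remain. By Theorem 4, the order $\gamma$ for trust regions is sharp. So is the exponent $1/(p+1)$ when (2.2) holds or $\kappa_P$ is bounded. For unrestricted positive-definite triples we have only placed the best exponent between $1/(p+2)$ and $1/(p+1)$. We do not know whether the factor $L^2$ in Theorem 3 is needed, and we have not optimized the constants. For indefinite $H$ we have only Theorems 1 and 2(i). Finally, all of our lower bounds concern the worst gradient, and say nothing about how often overshoot occurs in practice.
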